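\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip\noindent}

\begin{document}

\title{A Higher Order Gaussian Coupling for Random Fields\\ and Strong Approximation under Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We couple an i.i.d.\ random field with a Gaussian one so that the error in smooth weighted sums improves with each vanishing cumulant. No density or non-lattice condition is required. The main application is to partial sums of linear processes with i.i.d.\ non-normal innovations and coefficients $a_i\sim c\,i^{H-3/2}$, $1/2<H<1$, subject to a variation condition that holds for monotone and FARIMA coefficients. Under Cram\'er's moment condition, the best almost sure rate of Gaussian approximation is exactly $(\log n)^{H+1/2}$ if the third moment vanishes. Otherwise it is $n^{(2H-1)/4}$, up to logarithmic factors. With only $p>2$ moments, a term $n^{2H/p}$ has to be added, again sharp up to logarithmic factors. We also treat smooth kernel regression with linear random field errors.
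\end{abstract}

\noindent Keywords: Cram\'er condition, fractional Brownian motion, long range dependence, random field, strong approximation.

\noindent\textit{MSC 2020 subject classification}: 60F17, 60F15, 60G60, 60G22

\section{Introduction}

This paper asks how closely a Gaussian process can follow a family of weighted sums of independent random variables, in particular the partial sums of a linear process with long memory. For unweighted sums the answer has been known since the 1970s. Let $\varepsilon,\varepsilon_j$ be i.i.d.\ with mean $0$ and variance $1$. Under the Cram\'er condition
\begin{equation}\label{cramer}
\E e^{c|\varepsilon|}<\infty\quad\text{for some }c>0,
\end{equation}
Koml\'os, Major and Tusn\'ady (1975, 1976), hereafter KMT, constructed i.i.d.\ standard normal variables $\eta_j$ such that
\begin{equation}\label{kmt}
P\Big(\max_{k\le n}\Big|\sum_{j=1}^k(\varepsilon_j-\eta_j)\Big|>C\log n+x\Big)\le Ce^{-cx},\qquad x\ge0.
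\end{equation}
By B\'artfai (1966), the order $\log n$ cannot be improved unless $\varepsilon$ is normal. If only $\E|\varepsilon|^p<\infty$ for some $p>2$, the rate is $o(n^{1/p})$; see also Major (1976).

Strong approximations are also available under weak dependence. We mention Berkes, Liu and Wu (2014) for processes and Bonnerjee and Karmakar (2026) for random fields. Less is known under long memory. Let $S_n$ be the partial sums of $X_k=\sum_{i\ge0}a_i\varepsilon_{k-i}$, where $a_i\sim c\,i^{H-3/2}$ and $1/2<H<1$. Davydov (1970) proved weak convergence to fractional Brownian motion. For regular coefficients, summation by parts turns the KMT rates into
\begin{equation}\label{old}
O(n^{H-1/2}\log n)\qquad\text{and}\qquad o(n^{H-1/2+1/p}).
\end{equation}
Results of this type were obtained by Szabados (2001), Wang, Lin and Gulati (2003), and Konstantopoulos and Sakhanenko (2004), and we know of no better powers of $n$. For moving averages of the simple random walk, Szabados conjectured a rate which, in our normalization, is $O(\log n)$.

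Our starting point is the Cram\'er type expansion of Beknazaryan, Sang and Xiao (2019) for linear random fields. In dimension one, with $B_n=\Var S_n$, it reads
\[
\frac{P(S_n\ge x\sqrt{B_n})}{1-\Phi(x)}=\exp\Big\{\frac{x^3}{\sqrt n}\lambda_n\Big(\frac{x}{\sqrt n}\Big)\Big\}\Big(1+O\Big(\frac{x+1}{\sqrt n}\Big)\Big),\qquad 0\le x=o(\sqrt n),
\]
and $\lambda_n(0)$ is proportional to $\gamma_3=\E\varepsilon^3$. At a single time, this points to a discrepancy of order $\sqrt{B_n/n}\asymp n^{H-1/2}$ when $\gamma_3\ne0$, and to a smaller one when $\gamma_3=0$. Those authors also raise the problem of uniform estimates, with a view to confidence bands.

Our objective is to find the discrepancy for the whole path. Suppose that the coefficients are as above and satisfy the variation condition \eqref{var} below, and that $\varepsilon$ is not normal. Theorems \ref{upper} and \ref{lower} give the following almost sure rates of approximation by the Gaussian process with the same covariance.
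\begin{center}
\begin{tabular}{lll}
\hline
Innovations & Rate & Sharpness\\
\hline
\eqref{cramer} and $\gamma_3=0$ & $(\log n)^{H+1/2}$ & exact order\\
\eqref{cramer} and $\gamma_3\ne0$ & $n^{(2H-1)/4}$ & up to logarithms\\
$p$ moments, with $p\le3$ or $\gamma_3=0$ & $n^{2H/p}$ & up to logarithms\\
$p>3$ moments and $\gamma_3\neq0$ & $n^{2H/p}+n^{(2H-1)/4}$ & up to logarithms\\
\hline
\end{tabular}
\end{center}
Each line improves \eqref{old} by a power of $n$. In the last two lines, sharpness refers to the stated moment class. The order $n^{H-1/2}$ is a true barrier for the expected error when $\gamma_3\ne0$, but not for the almost sure error. For $H>1/2$, the rate conjectured by Szabados has the correct power of $n$, while the power of the logarithm must be $H+1/2$.

The main tool is Theorem \ref{main}, which holds on $\Z^d$. As in Lindeberg's method, we replace the variables one at a time. The discrepancy created at a site is spread, over all dyadic scales, among the sites that have already been made Gaussian. The amount spread at each scale is the drift of a one-dimensional diffusion. This diffusion is due to F\"ollmer (1985); see Lehec (2013), and see Eldan, Mikulincer and Zhai (2020) for its use in central limit theorems. Dyadic bounds on coupling errors go back to KMT, Koltchinskii (1994) and Rio (1994). The gain from a vanishing third moment in a single quantile coupling is discussed by Mason and Zhou (2012). For lattice variables, a quantile coupling of block sums makes a rounding error of order one at every scale. Our construction has no such error.

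We use the following notation. The $L^u$ norm of a random variable is $\|\cdot\|_u$, the $\ell^u$ norm of a sequence is $|\cdot|_u$, and $\langle b,x\rangle=\sum_jb_jx_j$. The array of forward differences of order $q$ is $\nabla^q$, and $\Gamma_n^d=[-n,n]^d\cap\Z^d$. Positive constants $c,C$ may change from line to line. The general coupling is stated in Section \ref{s2} and applied in Section \ref{s3}. Section \ref{s4} contains the proofs.

\section{Main results}\label{s2}

Let $r\ge3$ be an integer. Let $\mu$ and $\nu$ be laws on $\R$ with mean zero whose moments of orders $1,\dots,r-1$ are finite and agree. We assume that $\nu$ satisfies \eqref{cramer} and has a normal component:
\[
\nu=\nu_0*N(0,\sigma^2),\qquad \sigma>0.
\]
The principal case is $\nu=N(0,1)$. The assumption then says that $\mu$ has variance one and that its cumulants of orders $3,\dots,r-1$ vanish. One can always take $r=3$, and $r=4$ if the third moment is zero.

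A dyadic cube of side $L\in\{1,2,4,\dots\}$ is a set $Q=L(i+[0,1)^d)\cap\Z^d$ with $i\in\Z^d$. It has $|Q|=L^d$ points. Put $Q^*=L(i+[0,3)^d)\cap\Z^d$. Fix an integer $q\ge1$, and for $b:\Z^d\to\R$ define
\[
\omega_Q(b)=\frac1{|Q|}\min_{\deg P<q}\ \sum_{j\in Q^*}|b_j-P(j)|,\qquad
\Omega_L(b)=\sum_{Q\text{ of side }L}\omega_Q(b),
\]
where $P$ runs over polynomials. Both quantities are seminorms in $b$. Sums over $Q$ or $L$ are always dyadic.

\begin{theorem}\label{main}
Assume either that {\rm(a)} $\mu$ satisfies \eqref{cramer}, in which case put $p=\infty$, or that {\rm(b)} $\mu$ has a finite absolute moment of order $p>2$. Then one probability space carries an i.i.d.\ field $\{\varepsilon_j,\,j\in\Z^d\}$ with law $\mu$, an i.i.d.\ field $\{\eta_j,\,j\in\Z^d\}$ with law $\nu$, and nonnegative variables $U_Q,V_Q$ such that
\begin{equation}\label{path}
\Big|\sum_{j\in\Z^d}b_j(\varepsilon_j-\eta_j)\Big|\le\sum_Q(U_Q+V_Q)\,\omega_Q(b)\quad\text{a.s.}
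\end{equation}
for every $b\in\ell^2(\Z^d)$ satisfying
\begin{equation}\label{adm}
\sum_Q|Q|^{(3-\min(r,p))/2}\omega_Q(b)<\infty.
\end{equation}
For all $Q$ and all $u\ge1$,
\begin{equation}\label{U}
\|U_Q\|_u\le Cu\,\min\{1,u/|Q|\}^{(r-3)/2}.
\end{equation}
In case {\rm(a)}, $V_Q=0$. In case {\rm(b)},
\begin{equation}\label{V}
\E V_Q\le C|Q|^{(3-p)/2}.
\end{equation}
The construction and the constant depend only on $\mu,\nu,d,p,q,r$.
\end{theorem}

Thus one coupling serves all weights. Minkowski's inequality gives the following form of the result.

\begin{corollary}\label{mom}
In case {\rm(a)}, for every $b\in\ell^2(\Z^d)$ and $u\ge1$,
\[
\|\langle b,\varepsilon-\eta\rangle\|_u\le Cu\sum_L\min\{1,u/L^d\}^{(r-3)/2}\,\Omega_L(b).
\]
\end{corollary}

If $b$ is the indicator of an interval in $\Z$, then $\Omega_L(b)\le C$. Taking $r=4$, we see that the error for ordinary partial sums need not grow with their length.

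\begin{corollary}
If $\varepsilon$ has mean $0$, variance $1$ and third moment $0$, and satisfies \eqref{cramer}, then there is a coupling with i.i.d.\ standard normal $\eta_j$ such that
\[
\sup_{k\ge1}\Big\|\sum_{j=1}^k(\varepsilon_j-\eta_j)\Big\|_u\le Cu\log(2u),\qquad u\ge1.
\]
\end{corollary}

\section{Applications}\label{s3}

We first treat long memory processes on $\Z$, then fractional Brownian motion, and finally kernel regression on $\Z^d$. Throughout,
\[
X_k=\sum_ia_i\varepsilon_{k-i},\qquad X_k'=\sum_ia_i\eta_{k-i},
\]
where the $\varepsilon_j$ are i.i.d.\ with mean $0$ and variance $1$, and the $\eta_j$ are i.i.d.\ standard normal.

\subsection{Strong approximation for long memory linear processes}

Let $d=1$ and $1/2<\alpha<1$. Let $l$ be a positive, continuous, slowly varying function on $[1,\infty)$, and put
\[
H=3/2-\alpha,\qquad A(t)=t^{1-\alpha}l(t)=t^{H-1/2}l(t).
\]
We assume that
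\begin{gather}
\lim_{i\to\infty}\frac{a_{\pm i}}{i^{-\alpha}l(i)}=c_\pm\in\R,\qquad (c_+,c_-)\ne(0,0),\label{coef}\\
\sum_{|i|\ge t}|a_{i+1}-a_i|\le CA(t)/t,\qquad t\ge1.\label{var}
\end{gather}
Condition \eqref{var} is not imposed in Beknazaryan, Sang and Xiao (2019). It follows from \eqref{coef} if both tails of $(a_i)$ are eventually monotone. Write
\[
S_k=\sum_{i=1}^kX_i,\qquad G_k=\sum_{i=1}^kX_i',\qquad \Delta_n=\max_{k\le n}|S_k-G_k|.
\]

\begin{theorem}\label{upper}
Assume \eqref{coef} and \eqref{var}. In each case below, the sequences $(\varepsilon_j)$ and $(\eta_j)$ can be coupled so that the stated bounds hold.
\begin{itemize}
\item[\rm(i)] If \eqref{cramer} holds and $\gamma_3=0$, then $\sup_k\|S_k-G_k\|_u\le CuA(u)$ for all $u\ge1$, and
\[
\Delta_n=O\big(A(\log n)\log n\big)\quad\text{a.s.}
\]
\item[\rm(ii)] If \eqref{cramer} holds and $\gamma_3\ne0$, then $\Delta_n=O\big(A(\sqrt n)\log^3n\big)$ a.s.
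\item[\rm(iii)] If $\E|\varepsilon|^p<\infty$ for some $p>2$, then
\[
\Delta_n=O\big(n^{1/p}A(n^{2/p})\log^2n+A(\sqrt n)\log^3n\big)\quad\text{a.s.}
\]
The second term can be omitted if $p\le3$ or $\gamma_3=0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
Assume \eqref{coef} and \eqref{var}. The following statements hold for every coupling of the processes $(S_k)$ and $(G_k)$, with constants that do not depend on the coupling.
\begin{itemize}
\item[\rm(i)] If \eqref{cramer} holds and $\varepsilon$ is not normal, then $P(\Delta_n\le cA(\log n)\log n)\le n^{-1/2}$ for large $n$, and
\[
\liminf_{n\to\infty}\frac{\Delta_n}{A(\log n)\log n}>0\quad\text{a.s.}
\]
\item[\rm(ii)] If $\E|\varepsilon|^3<\infty$ and $\gamma_3\ne0$, then $\limsup_n\Delta_n/A(\sqrt n)>0$ a.s. Moreover, $\max_{k\le n}\E|S_k-G_k|\ge cA(n)$ for large $n$.
\item[\rm(iii)] If $p>2$ and $\E|\varepsilon|^p=\infty$, then
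\[
\limsup_{n\to\infty}\frac{\Delta_n\log n}{n^{1/p}A(n^{2/p})}=\infty\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

The bounds in (i) match. We do not determine the best logarithmic factors in (ii) and (iii).

\subsection{Approximation by fractional Brownian motion}

Let $\beta=H-1/2$ and $l\equiv1$. In addition to \eqref{coef} and \eqref{var}, suppose that $a_i=0$ for $i<0$ and that
\begin{equation}\label{far}
a_0+\dots+a_i=c_0i^\beta+O(i^{\beta-1}),\qquad c_0\ne0.
\end{equation}
These conditions hold for causal invertible FARIMA processes with memory parameter $\beta\in(0,1/2)$. They also hold for the discretized Mandelbrot--Van Ness weights $a_i=(i+1)^\beta-i^\beta$.

Write $\eta_j=W(j)-W(j-1)$ for a two-sided Brownian motion $W$, and consider the fractional Brownian motion
\[
B_H(t)=c_0\int\big[(t-s)_+^\beta-(-s)_+^\beta\big]\,dW(s).
\]
The remainder in \eqref{far} is square summable, so $\Var(G_k-B_H(k))$ is bounded. Hence $\max_{k\le n}|G_k-B_H(k)|=O(\sqrt{\log n})$ a.s. This is negligible compared with all the rates above, and gluing couplings gives the next result.

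\begin{corollary}
Under the conditions of this subsection, all the almost sure statements of Theorems \ref{upper} and \ref{lower} hold with $B_H(k)$ in place of $G_k$.
\end{corollary}

For symmetric $\pm1$ innovations, after time is rescaled to $[0,1]$, the best uniform error is therefore of exact order $n^{-H}(\log n)^{H+1/2}$.

\subsection{Nonparametric regression}

Let $d\ge1$, and suppose that we observe $g(i/n)+X_i$ for $i\in\Gamma_n^d$. Let $K$ be a compactly supported kernel and $h$ a bandwidth. At a point $z$ whose window lies in $[-1,1]^d$, the centered kernel estimator of $g(z)$ is a deterministic multiple of
\[
T_n(z)=\sum_{i\in\Z^d}K\Big(\frac{z-i/n}h\Big)X_i.
\]
Define $T_n'(z)$ in the same way from $X'$. Fix an integer $q>d(r-1)/2$ and assume one of the following:
\begin{align}
&\textstyle\sum_i|a_i|<\infty,&& A(t):=1;\label{sm}\\
&|a_i|+|i|^q|\nabla^qa_i|\le C(1+|i|)^{-\alpha}\ \text{ with }d/2<\alpha<d,&& A(t):=t^{d-\alpha}.\label{lm}
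\end{align}

\begin{theorem}\label{ker}
Suppose that $\varepsilon$ satisfies \eqref{cramer} and that its cumulants of orders $3,\dots,r-1$ vanish. Let $K\in C_c^q(\R^d)$, and assume \eqref{sm} or \eqref{lm}. Under the coupling of Theorem \ref{main} with $\nu=N(0,1)$, for all $z$, $nh\ge1$ and $u\ge1$,
\begin{equation}\label{kerb}
\frac{\|T_n(z)-T_n'(z)\|_u}{(nh)^{d/2}A(nh)}\le C\sqrt u\,\Big(\frac u{(nh)^d}\Big)^{(r-2)/2}.
\end{equation}
Further, let $\mathcal Z_n$ be a set of at most $n^C$ points on which $B_n(z):=\Var T_n(z)\ge c(nh)^dA(nh)^2$. If $(nh)^d/(\log n)^{r/(r-2)}\to\infty$, then
\[
\sup_x\Big|P\Big(\max_{z\in\mathcal Z_n}\frac{|T_n(z)|}{\sqrt{B_n(z)}}\le x\Big)-P\Big(\max_{z\in\mathcal Z_n}\frac{|T'_n(z)|}{\sqrt{B_n(z)}}\le x\Big)\Big|\to0.
\]
\end{theorem}

So, when the covariance is known, the Gaussian simultaneous band over $\mathcal Z_n$ for the mean of the estimator is asymptotically exact once $(nh)^d/\log^3n\to\infty$. For symmetric innovations, $(nh)^d/\log^2n\to\infty$ is enough. The smoothness of $K$ matters here. For sums over rectangles in dimension $d\ge2$, inequality \eqref{path} ignores cancellation along the boundary, and we claim no optimal rate.

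\section{Proofs}\label{s4}

\noindent{\bf Proof of Theorem \ref{main}}

\medskip\noindent
After rescaling, we may assume that $\sigma=1$.

\step{Step 1: Two diffusions and their drifts}
For $\lambda\in\{\mu,\nu\}$, $0<t<1$ and $i=0,1$, put
\[
\mathcal E(t,y,x)=\exp\Big\{\frac{xy-tx^2/2}{1-t}\Big\},\qquad I_i^\lambda(t,y)=\int x^i\mathcal E(t,y,x)\,\lambda(dx).
\]
Let $\lambda_{t,y}(dx)=\mathcal E\,\lambda(dx)/I_0^\lambda$, and let $m_\lambda=I_1^\lambda/I_0^\lambda$ be the mean of this law. Denote by $\mathbb P_\lambda$ the law of the process
\[
Y_t=t\xi+\beta_t,\qquad 0\le t\le1,
\]
where $\xi\sim\lambda$ and $\beta$ is an independent standard Brownian bridge.

We recall the standard properties of this process. The density of $Y_t$ with respect to $N(0,t(1-t))$ is $I_0^\lambda(t,\cdot)$. Given the path up to a stopping time $\tau\in(0,1)$, the endpoint $\xi$ has law $\lambda_{\tau,Y_\tau}$. Given $\xi$ as well, the rest of the path is a Brownian bridge from $Y_\tau$ to $\xi$. Finally,
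\begin{equation}\label{sde}
dY_t=\frac{m_\lambda(t,Y_t)-Y_t}{1-t}\,dt+dW_t,\qquad Y_0=0,
\end{equation}
where $W$ is a Brownian motion in the filtration of $Y$.

Fix a small $\delta\in(0,1/2)$ and let $\mathcal R=(0,\delta]\times[-\delta,\delta]$. By Jensen's inequality, $I_0^\lambda\ge c$ on $\mathcal R$. The laws $\nu_{t,y}$ with $(t,y)\in\mathcal R$ have a uniformly bounded exponential moment. Hence $m_\nu$ is bounded and Lipschitz in $y$ there. We claim that on $\mathcal R$
\begin{equation}\label{drift}
|m_\mu(t,y)-m_\nu(t,y)|\le C(|y|+\sqrt t)^{r-1}+\rho(t,y),
\end{equation}
where $\rho=0$ in case (a), while in case (b), under $\mathbb P_\mu$,
\begin{equation}\label{rho}
\E\big[\rho(t,Y_t);\,|Y_t|\le\delta\big]\le Ct^{(p-1)/2}.
\end{equation}

To prove this, we start from the identity
\begin{equation}\label{id}
I_0^\mu(m_\mu-m_\nu)=(I_1^\mu-I_1^\nu)-m_\nu(I_0^\mu-I_0^\nu).
\end{equation}
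Put $s=|y|+\sqrt t$, $\theta=\sqrt{t/(1-t)}$ and $z=y/\sqrt{t(1-t)}$. Let $\varphi$ be the standard normal density and $H_n$ the Hermite polynomials. Then
\[
\mathcal E=\frac{\varphi(z-\theta x)}{\varphi(z)}=\sum_{n\ge0}\frac{x^n\theta^nH_n(z)}{n!},\qquad |\theta^nH_n(z)|\le C_ns^n.
\]

In case (a), keep the terms with $n\le r-2$. They cancel in \eqref{id}, because the moments agree up to order $r-1$. By Taylor's formula in $x$, the remainder is at most $Cs^{r-1}(1+|x|)^{2r}e^{2\delta|x|}$. This gives \eqref{drift}.

In case (b), let $N=\lceil p\rceil-1$, and in $I_i^\lambda$ keep the terms with $n\le N-i$. Their contribution to \eqref{id} is $O(s^{r-1})$, again by the equality of moments. For each integer $M\ge0$, Taylor's formula gives
\[
\int\Big|\varphi(z-a)-\varphi(z)\sum_{n\le M}\frac{a^nH_n(z)}{n!}\Big|\,dz\le C\min(|a|^M,|a|^{M+1}).
\]
Hence the remainder $R_i^\lambda$ in $I_i^\lambda$ satisfies $\int|R_i^\lambda|\varphi(z)\,dz\le C\theta^{p-i}$. Take $\rho=C\sum_{i,\lambda}|R_i^\lambda|/I_0^\mu$. Then \eqref{drift} holds, and \eqref{rho} follows from the formula for the density of $Y_t$.

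\step{Step 2: Coupling of the two diffusions}
Let $Y$ have law $\mathbb P_\mu$, with filtration $(\mathcal F_t)$, driving motion $W$ and endpoint $\xi$. For $\lambda=\nu$, the drift in \eqref{sde} is Lipschitz in $y$ on $\mathcal R$ and locally Lipschitz on $(0,1)\times\R$. Pathwise uniqueness therefore holds. By the Yamada--Watanabe theorem, there is a strong solution $\widetilde Y$ driven by the same $W$, and its law is $\mathbb P_\nu$. Let
\[
\tau=\delta\wedge\inf\{t:\max(|Y_t|,|\widetilde Y_t|)=\delta\}.
\]
Using fresh randomness, draw $\xi'$ from $\nu_{\tau,\widetilde Y_\tau}$. Put $Y'=\widetilde Y$ on $[0,\tau]$. On $[\tau,1]$, define $Y'$ by requiring that $Y-Y'$ be affine and that $Y'_1=\xi'$. Given $\mathcal F_\tau$, $\xi$ and $\xi'$, this last piece is a Brownian bridge from $\widetilde Y_\tau$ to $\xi'$. By the strong Markov property, $Y'$ has law $\mathbb P_\nu$.

Set
\begin{gather*}
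Z=Y-Y',\qquad M_t=\sqrt t+\sup_{s\le t\wedge\tau}|Y'_s|,\\
\zeta=1+|\xi|+|\xi'|,\qquad\rho_t=\rho(t,Y_t)1\{t<\tau\}.
\end{gather*}
For $t<\tau$, inequality \eqref{drift} and the Lipschitz property of $m_\nu$ give
$|\dot Z_t|\le C(M_t^{r-1}+|Z_t|+\rho_t)$. For $t>\tau$ we have $|\dot Z_t|\le C\zeta$. By Gronwall's inequality,
\begin{equation}\label{slope}
|\dot Z_t|\le C\Big(M_t^{r-1}+\zeta1\{\tau\le t\}+\rho_t+\int_0^t\rho_s\,ds\Big)\quad\text{for a.e. }t\in(0,1).
\end{equation}

The process $Y'$ and its drift are bounded before $\tau$. Therefore
\begin{equation}\label{M}
\|M_t^{r-1}\|_u\le C\min(1,ut)^{(r-1)/2}.
\end{equation}
If $t\xi+\beta_t$ reaches $\pm\delta$ by time $t$, then $|\xi|\ge\delta/(2t)$ or $\sup_{s\le t}|\beta_s|\ge\delta/2$. Applying this to both processes, we obtain for $0<t\le1$
\begin{equation}\label{tau}
P(\tau\le t)\le Ce^{-c/t}\ \text{ in case (a)},\qquad P(\tau\le t)\le Ct^p\ \text{ in case (b)}.
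\end{equation}

\step{Step 3: Replacement of one variable}
Let $O=\{0,1,2,\dots\}^d$, and let $e_i$ be the unit vectors of $\ell^2(O)$. For $k\ge0$, consider the space of functions that vanish outside $[0,2^k)^d$ and agree on that cube with a polynomial of degree less than $q$. Let $v_k$ be the orthogonal projection of $e_0$ onto this space, and put $t_k=|v_k|_2^2=v_k(0)$.

We have $v_0=e_0$, and $\langle v_k,P\rangle=P(0)$ whenever $\deg P<q$. For $k'\ge k$, the function $v_{k'}$ is such a polynomial on $[0,2^k)^d$. Thus
\begin{equation}\label{nest}
\langle v_k,v_{k'}\rangle=t_{k'},\qquad k'\ge k.
\end{equation}
Equivalence of norms on polynomials gives $|v_k|_\infty\le C2^{-kd/2}|v_k|_2$, and so
\[
t_k\le|v_k|_\infty\le C2^{-kd}.
\]
By \eqref{nest}, the vectors $f_k=v_k-v_{k+1}$ are orthogonal, $|f_k|_2^2=t_k-t_{k+1}$, and $\sum_kf_k=e_0$. Indices with $f_k=0$ are omitted below. Each $f_k$ annihilates the polynomials of degree less than $q$. Hence
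\begin{equation}\label{osc}
|\langle b,f_k(\cdot-j)\rangle|\le C\omega_Q(b)\qquad\text{if $Q$ has side $2^k$ and }j\in Q.
\end{equation}

Let $x=(x_i)_{i\in O}$ have independent coordinates, with $x_0\sim\lambda$ and all the others standard normal. Then
\[
\langle v_k,x\rangle=t_kx_0+\langle v_k-t_ke_0,x\rangle.
\]
The last terms are jointly normal and independent of $x_0$. By \eqref{nest}, their covariance is $t_{k'}(1-t_k)$ for $k'\ge k$. So $(\langle v_k,x\rangle)_k$ has the law of $(Y_{t_k})_k$ under $\mathbb P_\lambda$.

Let $\Pi$ be the projection onto the orthogonal complement of all the $v_k$, and put $x_i^\perp=\langle\Pi e_i,x\rangle$. The vectors $\Pi e_i$ are orthogonal to $e_0$. Thus $x^\perp$ is Gaussian, is independent of $(\langle v_k,x\rangle)_k$, and has a law that does not depend on $\lambda$. Moreover,
\begin{equation}\label{dec}
x=x^\perp+\sum_k\frac{\langle v_k,x\rangle-\langle v_{k+1},x\rangle}{t_k-t_{k+1}}\,f_k,
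\end{equation}
where the series converges in $L^2$ when tested against any $b\in\ell^2(O)$.

Now take $\lambda=\mu$. Using fresh randomness, extend the values $Y_{t_k}:=\langle v_k,x\rangle$ to a path with law $\mathbb P_\mu$, and construct $Y'$ as in Step 2. Define $x'$ by the right side of \eqref{dec}, with $Y'_{t_k}$ in place of $\langle v_k,x\rangle$. The path $Y'$ has law $\mathbb P_\nu$ and is independent of $x^\perp$. Comparing with \eqref{dec} for $\lambda=\nu$, we see that $x'$ has independent coordinates, with $x_0'\sim\nu$ and all the others standard normal. Also,
\begin{equation}\label{one}
\langle b,x-x'\rangle=\sum_kD_k\langle b,f_k\rangle,\qquad D_k=\frac1{t_k-t_{k+1}}\int_{t_{k+1}}^{t_k}\dot Z_t\,dt.
\end{equation}

\step{Step 4: Replacement of all the variables in a box}
Start from an independent field $\varepsilon^{(n)}$ with law $\mu$ on $\Gamma_n^d$ and law $\nu$ elsewhere. Store each $\nu$-variable as the sum of a $\nu_0$-variable and an independent standard normal variable. Visit the sites of $\Gamma_n^d$ in decreasing lexicographic order.

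When $j$ is visited, every other site of $j+O$ carries a $\nu$-variable. Apply Step 3 to $\varepsilon_j^{(n)}$ and the current normal components at those sites. Then split the new variable at $j$ into its two components, using their conditional law given the sum. This operation uses only the listed variables and fresh randomness. By induction, after each visit all current variables and components are independent and have the prescribed laws. The final field $\eta^{(n)}$ is therefore i.i.d.\ with law $\nu$.

Attach a subscript $j$ to the quantities produced at site $j$. By \eqref{osc} and \eqref{one},
\[
|\langle b,\varepsilon^{(n)}-\eta^{(n)}\rangle|\le C\sum_{k\ge0}\ \sum_{Q\text{ of side }2^k}\omega_Q(b)\sum_{j\in Q\cap\Gamma_n^d}|D_{j,k}|.
\]
We split the innermost sum according to \eqref{slope}, recalling that $t_k\le C/|Q|$. By \eqref{M} and Minkowski's inequality,
\[
\Big\|\sum_jM_{j,t_k}^{r-1}\Big\|_u\le C|Q|\min(1,u/|Q|)^{(r-1)/2}.
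\]
This part satisfies \eqref{U}, and we put it in $U_Q$.

In case (b), we put the other terms in $V_Q$. H\"older's inequality and \eqref{tau} give $\E[\zeta;\tau\le t]\le Ct^{p-1}$. Together with \eqref{rho}, this yields $\E V_Q\le C|Q|t_k^{(p-1)/2}$, and \eqref{V} follows.

In case (a), only $\sum_j\zeta_j1\{\tau_j\le t_k\}$ remains. The variables $\xi_j=\varepsilon_j^{(n)}$ are independent. Each $\xi_j'$ has a uniformly bounded exponential moment, conditionally on everything generated before it. By the Cauchy--Schwarz inequality, $\E\exp(c\sum_j\zeta_j)\le C^{|Q|}$. Hence $\|\sum_j\zeta_j\|_{2u}\le C(|Q|+u)$. By \eqref{tau}, the event that $\tau_j\le t_k$ for some $j\in Q\cap\Gamma_n^d$ has probability at most $Ce^{-c|Q|}$. Therefore
\[
\Big\|\sum_j\zeta_j1\{\tau_j\le t_k\}\Big\|_u\le C(|Q|+u)e^{-c|Q|/u}\le Cu\min(1,u/|Q|)^{(r-3)/2}.
\]
We add this term to $U_Q$. We have now proved \eqref{path}, \eqref{U} and \eqref{V} for $(\varepsilon^{(n)},\eta^{(n)})$, with constants independent of $n$.

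\step{Step 5: Passage to the whole lattice}
The joint laws of the two fields and the countably many variables $U_Q,V_Q$ are tight in the product topology. Take a subsequential weak limit. The limiting fields are i.i.d.\ with laws $\mu$ and $\nu$, and \eqref{U} and \eqref{V} persist by Fatou's lemma.

Let $b\in\ell^2$ satisfy \eqref{adm}. The series on the left of \eqref{path} is approximated by finite sums in $L^2$, uniformly in $n$. The series on the right is approximated by finite sums in $L^1$, also uniformly in $n$. The two sides thus converge jointly in distribution, and \eqref{path} holds in the limit. \hfill$\square$

\bigskip
In the remaining proofs we use the bound
\begin{equation}\label{poin}
\omega_Q(b)\le CL^{q-d}\sum_{j\in Q^*}|\nabla^qb_j|\qquad\text{for $Q$ of side }L.
\end{equation}
To see it, choose $P$ so that all differences of $b-P$ of order less than $q$ have mean zero on $Q^*$, and apply the discrete $\ell^1$ Poincar\'e inequality $q$ times. We also use Karamata's theorem and Potter's bounds without further comment; see Bingham, Goldie and Teugels (1987).

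\bigskip\noindent{\bf Proof of Theorem \ref{upper}}

\step{Step 1: The weights}
Take $q\ge2$. Define $F$ by $F(0)=0$ and $F(i)-F(i-1)=a_i$. Then $S_k=\langle b_k,\varepsilon\rangle$, where
\[
b_k(j)=\sum_{i=1}^ka_{i-j}=F(k-j)-F(-j).
\]
Conditions \eqref{coef} and \eqref{var} imply
\begin{equation}\label{norms}
|b_m|_\infty\le CA(m),\qquad |b_m|_2^2\le CmA(m)^2,\qquad |a-a(\cdot-m)|_1\le CA(m).
\end{equation}
We also have
\begin{equation}\label{Om}
\Omega_L(a)\le CA(L)/L,\qquad \Omega_L(b_k)\le CA(L)\min(1,k/L),
\end{equation}
and the same bounds hold for all translates and reflections of these sequences.

Indeed, only a bounded number of intervals $Q^*$ come within distance $L$ of the origin. For them, $\omega_Q(a)\le CA(L)/L$ and $\omega_Q(F)\le CA(L)$. For any other interval, let $v$ be the variation of $a$ on $Q^*$. Approximation by a constant gives $\omega_Q(a)\le Cv$, and approximation by an affine function gives $\omega_Q(F)\le CLv$. Summing with \eqref{var}, we get $\Omega_L(a)\le CA(L)/L$ and $\Omega_L(F)\le CA(L)$. The two formulas for $b_k$ now give \eqref{Om}. Since $\alpha>1/2$, condition \eqref{adm} holds for $b_k$ and its translates for every $p>2$.

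\step{Step 2: Innovations satisfying Cram\'er's condition}
If $\gamma_3=0$, let $\nu=N(0,1)$. Otherwise let $\nu$ be the law of
\begin{equation}\label{nu}
2^{-1/2}N+\gamma_3(\xi-\kappa),\qquad \kappa=1/(2\gamma_3^2),
\end{equation}
where $N$ is standard normal and $\xi$ is an independent gamma variable with shape $\kappa$ and scale $1$. The first three moments of $\nu$ are $0,1,\gamma_3$.

Apply Theorem \ref{main} with $r=4$, and call the second field $\widetilde\eta$. Since $0<1-\alpha<1/2$, Corollary \ref{mom} and \eqref{Om} give
\begin{equation}\label{light}
\|\langle b_k,\varepsilon-\widetilde\eta\rangle\|_u\le Cu\sum_L\min(1,u/L)^{1/2}A(L)\le CuA(u).
\end{equation}
Take $u=2\log k$ and apply Markov's inequality and the Borel--Cantelli lemma. We obtain $\langle b_k,\varepsilon-\widetilde\eta\rangle=O(A(\log k)\log k)$ a.s. This proves (i), and it reduces (ii) to innovations with law \eqref{nu}.

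\step{Step 3: Innovations with $p$ moments}
Take $q>p$. If $p>3$, use $r=4$ and the law $\nu$ of Step 2. If $p\le3$, use $r=3$ and $\nu=N(0,1)$. In the latter case $\E U_Q\le C\le C|Q|^{(3-p)/2}$, so we absorb $U_Q$ into $V_Q$. Let $n$ run through the powers of $2$, and put $m=\lceil n^{2/p}\rceil$. We show that
\begin{equation}\label{heavy}
\max_{k\le n}|\langle b_k,\varepsilon-\widetilde\eta\rangle|=O\big(\sqrt m\,A(m)\log^2n\big)\quad\text{a.s.}
\end{equation}

Let $\pi$ be the $q$-fold convolution of the uniform law on $\{0,\dots,m-1\}$, and put $\bar b_k=b_k*\pi$. Then $\langle b_k-\bar b_k,\varepsilon\rangle$ is an average of the variables $S_h-(S_{k+h}-S_k)$ with $0\le h\le qm$. The Fuk--Nagaev inequality (Nagaev (1979)) states that
\[
P(|\langle b,\varepsilon\rangle|>y)\le C|b|_p^p\,y^{-p}+2\exp(-cy^2/|b|_2^2).
\]
Apply it to the increments of $S$ over all dyadic intervals of length $L\le qm$ in $[0,n+qm]$, with $y=\sqrt m\,A(L)\log n$. There are at most $Cn/L$ such intervals of length $L$, and $|b_L|_p^p\le CLA(L)^p$ by \eqref{norms}. The probability that some increment exceeds its threshold is thus $O((\log n)^{1-p})$, which is summable along the powers of $2$.

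An interval of length at most $qm$ is a disjoint union of dyadic intervals, with at most two of each length. Hence
\[
\max_{k\le n}|\langle b_k-\bar b_k,\varepsilon\rangle|=O\big(\sqrt m\,A(m)\log n\big)\quad\text{a.s.}
\]
The same argument applies to $\widetilde\eta$.

To $\bar b_k$ we apply \eqref{path}. By convexity, $\bar b_k$ satisfies \eqref{Om}. As in \eqref{light}, the variables $U_Q$ contribute $O(A(\log n)\log n)$ a.s., uniformly in $k\le n$.

For the variables $V_Q$, note that $\bar b_k$ is the sum of the first $k$ translates of $\bar b_1$. Each translate $f$ satisfies $\Omega_L(f)\le CA(L)/L$. Up to a shift, $\nabla^q\pi$ equals $m^{-q}(\delta_0-\delta_m)^{*q}$. So \eqref{norms} gives $|\nabla^qf|_1\le Cm^{-q}A(m)$, and \eqref{poin} gives $\Omega_L(f)\le CL^{-1}(L/m)^qA(m)$. Therefore
\begin{align*}
\E\max_{k\le n}\sum_QV_Q\omega_Q(\bar b_k)
&\le Cn\sum_{L\le m}L^{(1-p)/2}\Big(\frac Lm\Big)^qA(m)+Cn\sum_{L>m}L^{(1-p)/2}A(L)\\
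&\le Cn\,m^{(1-p)/2}A(m)\le C\sqrt m\,A(m).
\end{align*}
Markov's inequality and the Borel--Cantelli lemma complete the proof of \eqref{heavy}. This proves (iii) when $p\le3$ or $\gamma_3=0$. The remaining case is again reduced to the law \eqref{nu}.

\step{Step 4: Gamma innovations}
We keep the normal part of \eqref{nu} unchanged. By gluing couplings, it now suffices to couple i.i.d.\ gamma variables $\xi_j$ of shape $\kappa$ with i.i.d.\ $N(\kappa,\kappa)$ variables $\xi_j'$ so that
\begin{equation}\label{gam}
\langle b_k,\xi-\xi'\rangle=O\big(A(\sqrt k)\log^3k\big)\quad\text{a.s.}
\end{equation}
Divide $\Z$ into consecutive blocks $J_s$, $s\in\Z$, with $0\in J_0$ and with lengths
\[
L_s=\lceil(1+|s|)\log^2(3+|s|)\rceil.
\]
Then $\sum_s1/L_s<\infty$. For $|j|\ge2$, the block containing $j$ has length at most $C\sqrt{|j|}\log|j|$.

\emph{The block sums.} Let $(T_s)$ be independent gamma variables with shapes $\kappa L_s$, and let $(T_s')$ be independent $N(\kappa L_s,\kappa L_s)$ variables. By Stirling's formula, the relative entropy of the gamma law with shape $v\ge\kappa$ with respect to $N(v,v)$ is at most $C/v$. Put
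\[
\mathcal T_K=\Big(\sum_{|s|\le K}T_s,\ (T_s)_{|s|>K}\Big),
\]
and define $\mathcal T'_K$ likewise. By additivity of relative entropy and Pinsker's inequality, the total variation distance between their laws tends to $0$. Also, $\mathcal T_K$ determines all later terms.

Goldstein's (1979) theorem says that if the total variation distance between the laws of the $K$-th tails of two random sequences in a Polish space tends to $0$, then the sequences can be coupled to agree eventually, almost surely. We may therefore assume that
\begin{equation}\label{exact}
T_s=T_s'\ \text{ for all but finitely many }s,\qquad\sum_s(T_s-T_s')=0.
\end{equation}

\emph{Inside a block.} Consider a block $J_s$ of length $L$. Couple the partial sums $P_i$ and $P_i'$, $i\le L$, of gamma and normal variables as in \eqref{kmt}. Put
\[
D_i=P_i/P_L-i/L,\qquad \beta_i=P_i'-(i/L)P_L'.
\]
Then $\|\max_i|P_LD_i-\beta_i|\|_u\le Cu\log(2L)$. Bernstein's and Doob's inequalities give
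\[
\Big\|\max_i|P_i-\kappa i|\Big\|_u\le C(\sqrt{uL}+u),\qquad P(P_L<\kappa L/2)\le e^{-cL}.
\]
Since $|D_i|\le1$, it follows that $\|\max_i|D_i|\|_u\le C\min(1,\sqrt{u/L})$.

Retain only the pair $(D,\beta)$. Take these pairs independent for different blocks, and independent of $(T,T')$. The vector $D$ is independent of $P_L$ by the beta--gamma property, and $\beta$ is independent of $P_L'$. Hence
\[
T_s(D_i+i/L)\qquad\text{and}\qquad\beta_i+(i/L)T_s'
\]
are partial sums of i.i.d.\ gamma and normal variables, respectively. Their increments define $\xi$ and $\xi'$ on $J_s$.

The variables $R_i=T_sD_i-\beta_i$ are centered and vanish at both ends of the block. Those belonging to different blocks are independent. Writing $R_i=(P_LD_i-\beta_i)+(T_s-P_L)D_i$, we obtain from the preceding bounds and the Cauchy--Schwarz inequality that
\begin{equation}\label{R}
\Big\|\max_i|R_i|\Big\|_u\le Cu\log(2L).
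\end{equation}

\emph{The total error.} Index $R$ by the sites of $\Z$. Then
\[
\xi_j-\xi_j'=R_j-R_{j-1}+d_j,\qquad d_j=(T_s-T_s')/L_s\quad\text{for }j\in J_s.
\]
By \eqref{exact}, the sequence $(d_j)$ has finite support and sum zero. Since $F$ has bounded increments, $\sup_k|\sum_jb_k(j)d_j|<\infty$ a.s.

After summation by parts on each block, the rest of $\langle b_k,\xi-\xi'\rangle$ is
\[
\mathcal S_k=\sum_s\sum_{j\in J_s}(a_{k-j}-a_{-j})R_j.
\]
Put $w_s=\sum_{j\in J_s}|a_{k-j}-a_{-j}|$. By \eqref{R}, independence and Bernstein's inequality,
\[
\|\mathcal S_k\|_u\le Cu\Big(\sum_sw_s^2\log^2(2L_s)\Big)^{1/2}.
\]
The blocks that meet $[-2k,2k]$ have length at most $L_*=C\sqrt k\log k$. Splitting the coefficients according to whether $|i|\le L_*$, we get for these blocks
\[
\sum_sw_s^2\le C\Big(\sum_{|i|\le L_*}|a_i|\Big)^2+CL_*\sum_{|i|>L_*}a_i^2\le CA(L_*)^2.
\]
For the blocks at distance between $J$ and $2J$ from the origin, where $J\ge2k$, conditions \eqref{coef} and \eqref{var} give
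\[
\max_sw_s\le CJ^{-1/2}A(J)\log J,\qquad \sum_sw_s\le CkA(J)/J.
\]
Summing over $J=2k,4k,\dots$, we find that these blocks add at most $Ck^{-1/2}A(k)^2\log^3k$ to $\sum_sw_s^2\log^2(2L_s)$. Since $\alpha>1/2$, this is $o(A(\sqrt k)^2)$. Thus
\[
\|\mathcal S_k\|_u\le CuA(L_*)\log k\le CuA(\sqrt k)\log^2k.
\]
Taking $u=2\log k$ and using the Borel--Cantelli lemma proves \eqref{gam}. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{lower}}

\step{Step 1: Test statistics}
Let $\psi_m=b_m(\cdot-m)-b_m$ be the weight sequence of $S_{2m}-2S_m$. Put $\mathfrak a(x)=c_\pm|x|^{-\alpha}$ for $\pm x>0$. By \eqref{coef}, locally uniformly in $y$,
\[
\frac{\psi_m(\lfloor my\rfloor)}{A(m)}\to\psi(y):=\int_1^2\mathfrak a(x-y)\,dx-\int_0^1\mathfrak a(x-y)\,dx.
\]
The function $\psi$ is continuous, bounded and integrable. The modulus of its Fourier transform is a positive multiple of $\sin^2(t/2)|t|^{\alpha-2}$, so $\widehat\psi\ne0$ a.e.

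The triple correlation $\int\psi(y)\psi(y-s)\psi(y-s')\,dy$ has as its Fourier transform a product of three values of $\widehat\psi$. Hence it is not identically zero. By polarization, there is a finite combination
\[
\phi=\sum_kc_k\psi(\cdot-s_k),\qquad s_k\ge0,\qquad\text{with}\qquad\int\phi^3\ne0.
\]
Put $\phi_m=A(m)^{-1}\sum_kc_k\psi_m(\cdot-\lfloor s_km\rfloor)$.

The value $|\psi_m(j)|$ is at most $m$ times the variation of $a$ on $[1-j,2m-j]$. So \eqref{var} and \eqref{norms} imply, for $R\ge0$,
\begin{equation}\label{env}
\sum_{|i|\ge R}\ \max_{im\le j<(i+1)m}|\phi_m(j)|\le C(1+R)^{-1/2}.
\end{equation}
Consequently, $m^{-1}\sum_jf(\phi_m(j))\to\int f(\phi)$ whenever $f(0)=0$ and $f$ is Lipschitz on an interval containing all the values of the $\phi_m$.

For $m\le cn$ and $0\le i<N:=\lfloor n/(2m)\rfloor$, let $T_i=\langle\phi_m(\cdot-im),\varepsilon\rangle$. This is a linear combination of a bounded number of the $S_k$ with $k\le n$. Let $T_i'$ be the same combination of the $G_k$. Then
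\begin{equation}\label{TT}
|T_i-T_i'|\le C\Delta_n/A(m).
\end{equation}

Suppose that resampling $\varepsilon_j$ changes $f(T_i)$ by at most $B|\phi_m(j-im)|$ in $L^2$. By the Efron--Stein inequality and \eqref{env},
\begin{equation}\label{ES}
\Var\sum_{i<N}f(T_i)\le B^2\sum_j\Big(\sum_{i<N}|\phi_m(j-im)|\Big)^2\le CB^2Nm.
\end{equation}
The same applies to the $T_i'$, whose joint law is that of the $T_i$ for normal innovations.

\step{Step 2: Proof of (i)}
Let $\Lambda(t)=\log\E e^{t\varepsilon}=\sum_{k\ge2}\gamma_kt^k/k!$. Some even cumulant of order at least $4$ is nonzero. Otherwise $\varepsilon_1-\varepsilon_2$ would be normal, and so would $\varepsilon$, by Cram\'er's decomposition theorem. We can therefore fix a small $t>0$ with
\[
\int\big[\Lambda(t\phi)-t^2\phi^2/2\big]=\sum_{k\ge3}\frac{\gamma_kt^k}{k!}\int\phi^k\ne0.
\]
For large $m$, this gives $|\log\E e^{tT_0}-\log\E e^{tT_0'}|\ge cm$.

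Let $\Sigma=\sum_{i<N}e^{tT_i}$, and define $\Sigma'$ likewise. Both have mean at least $N$. By H\"older's inequality, \eqref{ES} applies to them with $B=e^{Cm}$. Choose $m=\lfloor c_1\log n\rfloor$ with $c_1$ small. By Chebyshev's inequality, with probability at least $1-n^{-1/2}$ both sums are within a factor $2$ of their means. On this event, \eqref{TT} yields
\[
cm-\log4\le|\log\Sigma-\log\Sigma'|\le C\Delta_n/A(m).
\]
This is the first assertion. The second follows from the Borel--Cantelli lemma along the powers of $2$ and the monotonicity of $\Delta_n$.

\step{Step 3: Proof of (ii)}
As $t\to0$, we have $\log\E e^{\mathrm it\varepsilon}=-t^2/2-\mathrm i\gamma_3t^3/6+o(|t|^3)$. Hence
\begin{equation}\label{sin}
\sqrt m\,\E\sin(T_0/\sqrt m)\to-\frac{\gamma_3}6\exp\Big(-\frac12\int\phi^2\Big)\int\phi^3\ne0,
\end{equation}
whereas $\E\sin(T_0'/\sqrt m)=0$.

The sums $\sum_i\sin(T_i/\sqrt m)$ and $\sum_i\sin(T_i'/\sqrt m)$ thus have means that differ by at least $cN/\sqrt m$. Their variances are at most $CN$ by \eqref{ES}. By \eqref{TT}, the sums themselves differ by at most $CN\Delta_n/(\sqrt m\,A(m))$. Chebyshev's inequality now gives, for large $m\le cn$,
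\[
P(\Delta_n\le cA(m))\le Cm/N\le Cm^2/n.
\]
Take $m=\lfloor\delta\sqrt n\rfloor$. By Fatou's lemma, $P(\Delta_n/A(\sqrt n)\to0)\le C\delta^2$ for every $\delta>0$. This proves the first assertion.

Relation \eqref{sin} also gives $\E|T_0-T_0'|\ge c$. Taking $m=\lfloor cn\rfloor$ proves the second assertion.

\step{Step 4: Proof of (iii)}
Choose a sign for which $c_\pm\ne0$. For large $j$, let $m_j=\lceil j^{2/p}/\log^2j\rceil$ and write
\[
\frac1{A(m_j)}\sum_{i=1}^{m_j}X_{j\pm i}=w_j\varepsilon_j+R_j,
\]
where $R_j$ is independent of $\varepsilon_j$. Here $|w_j|\to w:=|c_\pm|/(1-\alpha)>0$, and $\Var R_j\le Cm_j=o(j^{2/p})$ by \eqref{norms}.

The events $E_j=\{|\varepsilon_j|>j^{1/p}\}$ are independent, and $\sum_jP(E_j)=\infty$. Put $F_j=\{|R_j|>wj^{1/p}/2\}$. Then $P(E_j\cap F_j)=o(P(E_j))$.

Fix $M$, and take a far-out interval of indices on which $\sum_jP(E_j)\in[M,M+1]$. With probability at least $1-e^{-M}-o(1)$, some $E_j\setminus F_j$ occurs in this interval. Since $M$ is arbitrary, $E_j\setminus F_j$ occurs infinitely often a.s.

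The Gaussian counterpart of $w_j\varepsilon_j+R_j$ is $O(\sqrt{m_j\log j})=o(j^{1/p})$ a.s. Hence $\Delta_{2j}\ge cj^{1/p}A(m_j)$ infinitely often. Finally, $2(1-\alpha)<1$, so $A(m_j)\log j/A(j^{2/p})\to\infty$. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{ker}}

\medskip\noindent
Put $m=nh$. Then $T_n(z)=\langle b,\varepsilon\rangle$, where $b_j=\sum_iK((nz-i)/m)a_{i-j}$. We first check that
\begin{equation}\label{kb}
|\nabla^qb|_1\le Cm^{d-q}A(m),\qquad\Omega_L(a)\le CL^{-d}A(L),
\end{equation}
where the second bound is uniform over translates and reflections. Under \eqref{sm}, both are immediate.

Under \eqref{lm}, consider first the sites with $|j-nz|\le C_0m$, where $C_0$ is a large constant. Putting the differences on $K$ gives $|\nabla^qb_j|\le Cm^{-q}A(m)$. At the other sites we put them on $a$, which gives $|\nabla^qb_j|\le Cm^d|j-nz|^{-\alpha-q}$. Since $q>d$, summation proves the first bound. For the second, take $P=0$ when $Q^*$ comes within distance $L$ of the origin, and use \eqref{poin} otherwise.

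By \eqref{poin} and \eqref{kb},
\[
\Omega_L(b)\le C(L/m)^{q-d}A(m)\quad(L\le m),\qquad\Omega_L(b)\le C(m/L)^dA(L)\quad(L>m).
\]
Since $q-d>d(r-3)/2$, Corollary \ref{mom} yields
\[
\|T_n(z)-T_n'(z)\|_u\le Cu\sum_L(u/L^d)^{(r-3)/2}\Omega_L(b)\le Cu\,(u/m^d)^{(r-3)/2}A(m).
\]
This is \eqref{kerb}.

Now take $u=\log n$. Under the further assumptions, the two standardized maxima differ by $o(1/\sqrt{\log n})$ in probability. Nazarov's (2003) inequality states that the maximum of $N\ge2$ jointly normal variables with variance one falls in a given interval of length $\delta$ with probability at most $C\delta\sqrt{\log N}$. Applied to the variables $\pm T_n'(z)/\sqrt{B_n(z)}$, it gives the last assertion. \hfill$\square$

\end{document}
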